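# Sampled stochastic programs with integer recourse of fixed dimension are solvable in polynomial time with high probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage stochastic programs with pure integer recourse in which the second stage has a fixed number of rows and columns. All coefficients are encoded in binary, and the number of scenarios is part of the input. The first stage is bounded, has a fixed number of integer variables, and may have any number of continuous ones. We give an exact algorithm that runs in polynomial time with high probability if the right-hand sides are rounded samples from an arbitrary log-concave distribution. The algorithm need not know the distribution. The main structural result is that, on each of polynomially many pieces, optimal decisions in all scenarios are affine functions of a bounded number of shared integer variables. For complete recourse we derive randomized approximation schemes, with additive error, for the underlying continuous models.

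## 1 Introduction

The subject of this paper is the integer recourse model

$$\min\{cx+Q(x)\ :\ x\in C\} \tag{1}$$

where

$$Q(x)=E_\xi\, v(Tx-\xi) \tag{2}$$

and

$$v(s)=\min\{qy\ :\ Wy\ge s,\ y\in\mathbb Z^m_+\}. \tag{3}$$

The matrices $T$ and $W$ have $p$ rows, $C\subset\mathbb R^n$ is a bounded mixed-integer linear set, and $\xi$ is a random vector. A continuous distribution of $\xi$ is usually replaced by a sample $\xi^1,\dots,\xi^r$, which makes (2) a finite sum.

Schultz, Stougie and van der Vlerk [22] separate two tasks in solving this model: evaluating $v$ many times, and minimizing the discontinuous function $cx+Q(x)$. They use a Gröbner basis for the first task and enumerate a finite set of candidate points for the second. Their method is meant for a small second stage and many scenarios. It thus raises the question whether a small second stage makes the whole problem tractable.

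For fixed $m$, Lenstra's algorithm [17] performs the first task in polynomial time. It does not perform the second, because the deterministic equivalent has $rm$ integer variables. Nor does the enumeration in [22], because the number of candidates grows with the range of $Tx$, which can be exponential in the input length.

We show that the sampled problem can nevertheless be solved in polynomial time with high probability. Fix $m$, $p$ and the number of integer first-stage variables, and let $L$ bound the input length. Suppose the scenarios are independent samples from a log-concave distribution, rounded to a common precision. Then our algorithm finds an exact optimum in time polynomial in $L/\eta$ with probability at least $1-\eta$ (Theorem 5.2 and Corollary 5.1). Its answer is always correct. The entries of $W$, $T$ and $q$, the range of $x$ and the variances may all be exponentially large, and the covariance matrix may be singular. The theorem also covers random second-stage costs and randomly perturbed scenario lists.

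The algorithm keeps the outline of [22]: it divides the problem into pieces and takes one candidate from each. Our pieces, however, are sets of integer points in polytopes with a bounded number of additional coordinates. These coordinates are roundings of linear forms, and they are shared by all scenarios. Sharing is possible for two reasons. First, the direction in which one should branch in a second-stage problem depends only on the orders of magnitude of its slacks and dual multipliers. Second, in a random sample only a bounded number of orders of magnitude occur together, whatever the first-stage decision. The second fact must also hold after branching, when the right-hand sides contain nested roundings of the sample. We obtain it from a counting lemma for integer points in convex sets.

The method extends to continuous distributions, which [22] reaches only through a qualitative stability argument. For complete recourse and log-concave $\xi$, under mild bounds on the moments, we find a decision whose error is essentially $\varepsilon$ times the largest standard deviation of the recourse cost. The time is polynomial in the input length and $1/\varepsilon$ (Theorem 6.1). For a pure integer first stage of fixed dimension, the columns of $T$ may be independent log-concave vectors as well (Theorem 6.2).

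Earlier exact algorithms have running time bounds that depend on the magnitude of the data. This is true of [22] and of the branch and bound method in [2]. The test set decomposition of Hemmecke and Schultz [12] led to algorithms that are polynomial when the block dimensions and the matrix entries are bounded. Cslovjecsek et al. [7], for feasibility, and Eisenbrand and Rothvoss [9], for optimization, removed the bound on the entries of $T$. Both need a bound on the entries of $W$. It is shown in [7] that large recourse matrices varying with the scenario make the problem $\mathcal{NP}$-hard in fixed dimension. Mixed-integer blocks with bounded entries are treated in [5], and small second stages without integrality in [6].

For implicitly given scenarios, Nguyen and Pak [19] proved a strong negative result. In fixed dimension it is $\mathcal{NP}$-complete to decide whether some $x$ admits an integer recourse for every integer parameter in a given polygon. We show that the largest *fraction* of the parameters in a box that admit a recourse can be approximated within any additive $\varepsilon$, in randomized time polynomial in the input length and $1/\varepsilon$ (Theorem 6.3).

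The use of flat directions and nested roundings to describe one parametric integer program is due to Kannan [13] and to Eisenbrand and Shmonin [10]. Applied scenario by scenario, it introduces a number of integer variables proportional to $r$. The contribution here is to make this number independent of $r$. The statistical analysis of sampling that we use is standard [1, 15]. Our notion of polynomial running time with high probability is the one used in the smoothed analysis of integer programs [20]. An average-case analysis of dual decomposition for random binary packing models is given in [8].

Section 2 states the assumptions. Section 3 constructs the branching directions, and Section 4 contains the counting lemma. The algorithm and its analysis are in Section 5. Section 6 treats distributions that are not given by a list. Section 7 examines two of the assumptions, and Section 8 concludes.

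## 2 Assumptions and preliminaries

### 2.1 Assumptions

We allow the second-stage costs to depend on the scenario, and study

$$\min\Big\{cx+\sum_{i=1}^r p^i v^i(Tx)\ :\ x\in C\Big\},\qquad v^i(s)=\min\{q^iy:Wy\ge s-\xi^i,\ y\in\mathbb Z^m_+\}. \tag{4}$$

The weights $p^i$ are positive, and $v^i(s)=+\infty$ if the second stage is infeasible. Complete recourse is not required before Section 6. For a bounded set $\Gamma$ we write $\#\Gamma$ for the number of its integer points. We assume:

(i) $C$ is the set of points of a rational polytope for which $n_0$ specified coordinates are integers. The numbers $m$, $p$ and $n_0$ are fixed.

(ii) $W$, $\xi^i$ and $q^i$ are integral, and the remaining data are rational. For each $i$ there is a row vector $\mu\ge0$ with $\mu W\le q^i$.

(iii) For a fixed $k$, each pair $(\xi^i,q^i)$ is the image of a random vector $z^i\in\mathbb Z^k$ under a common affine map with integer coefficients. The $z^i$ are pairwise independent. They lie in a compact convex set $\Gamma=-\Gamma$, and

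$$\Pr(z^i=z)\le K/\#\Gamma\qquad\text{for all } i \text{ and } z .$$

The matrix $W$ is not random. Integrality in (ii) can be obtained from rational data by scaling. By adding zero coordinates we may assume $k\ge p+m$. Let $L\ge r$ bound the encoding length of every instance that can occur. The algorithm is given the instance and $k$, but not $\Gamma$, $K$ or the affine map. Constants, including those in exponents $O(1)$, depend only on $m,p,n_0,k$.

**Example 2.1** Independent uniform samples from the integer points of a box satisfy (iii) with $K=2^k$. As a second example, take arbitrary integer vectors in $[-N,N]^p$ and add to each an independent uniform integer vector from $[-\delta N,\delta N]^p$, where $0<\delta\le1$. Then (iii) holds with $K=O(\delta^{-p})$. $\triangleleft$

The next lemma brings log-concave distributions into this setting. They may be supported on a proper affine subspace. Rounding is componentwise.

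**Lemma 2.1** *Let $\zeta$ be a log-concave random vector in $\mathbb R^k$, let $z=\lfloor\zeta\rfloor-\lfloor E\zeta\rfloor$, and let $\rho\ge1$. Put $\Sigma=\operatorname{Cov}\zeta+I$ and $\Gamma=\{t:t'\Sigma^{-1}t\le\rho^2\}$. Then $\Pr(z\notin\Gamma)\le4k/\rho^2$, and every value of $z$ has probability $O(\rho^k)/\#\Gamma$.*

Proof. In the norm defined by $\Sigma^{-1}$ we have $\|z\|\le\|\zeta-E\zeta\|+\sqrt k$. Hence $E\|z\|^2\le4k$, and the first claim is Markov's inequality.

The unit cubes centred at the integer points of $\Gamma$ lie in the ball of radius $\rho+\sqrt k$ for this norm. Thus $\#\Gamma=O(\rho^k)\sqrt{\det\Sigma}$.

Add to $\zeta$ an independent uniform vector from $[-1,1]^k$. The sum is log-concave with covariance at least $\Sigma/3$, so its density is $O(1/\sqrt{\det\Sigma})$. Here we use that an isotropic log-concave density is bounded by a constant depending only on the dimension [18]. On a cube $t+[0,1)^k$ with $t\in\mathbb Z^k$, the density of the sum is at least $2^{-k}\Pr(\lfloor\zeta\rfloor=t)$. This proves the second claim. $\square$

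### 2.2 Tools

Lenstra [17] showed that rational mixed-integer linear programs with a fixed number of integer variables can be solved in polynomial time. The number of continuous variables is unrestricted.

The *width* of a polytope $D$ is the minimum of $\max_D\pi y-\min_D\pi y$ over nonzero integer row vectors $\pi$. By the flatness theorem (see [14]), there is an integer $\omega\ge1$, depending only on $m$, such that every polytope of width greater than $\omega$ in a space of dimension at most $m$ contains an integer point.

In fixed dimension, the width of a rational polytope and a primitive minimizing $\pi$ can be computed in polynomial time. To do so, list the vertices and, for each $j$, use Lenstra's algorithm to minimize the largest difference of their $\pi$-values subject to $\pi_j\ge1$.

To *split* a polytope by a list of rational affine functions means to partition its integer points according to the signs of these functions. If $f$ is scaled to have integer coefficients, then $f>0$ is equivalent to $f\ge1$ at integer points. Each class is therefore again the set of integer points of a polytope. We retain only the non-empty classes. In fixed dimension there are polynomially many, by the bound on the number of faces of a hyperplane arrangement. They can be listed in polynomial time by adding one function at a time.

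### 2.3 Integer right-hand sides

By (ii), $v^i(Tx)=v^i(\lceil Tx\rceil)$. Let $S$ be a box, of polynomial encoding length, that contains $\lceil Tx\rceil$ for all $x\in C$. By (ii) and the standard size bounds [21, Section 17.1], we can compute an integer $Y$ of polynomial length with the following property: for integer $s\in S$, every feasible second-stage problem has an optimal solution with $y\le Y\mathbf 1$.

We add these bounds and write the constraints of scenario $i$ as

$$Ay\ge b(s)-\beta^i,\qquad A=\begin{pmatrix}W\\ I\\-I\end{pmatrix},\quad b(s)=\begin{pmatrix}s\\0\\-Y\mathbf 1\end{pmatrix},\quad \beta^i=\begin{pmatrix}\xi^i\\0\\0\end{pmatrix}. \tag{5}$$

The matrix $A$ has $d=p+2m$ rows and depends only on $W$.

## 3 A common branching direction

In this section we show that integer programs with comparable slacks and multipliers can be handled by branching in one common direction. Let $\bar A$ be an integer matrix with $d$ rows and between $1$ and $m$ columns, such that $\bar Ay\ge0$ only for $y=0$. Consider

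$$\min\{gy\ :\ \bar Ay\ge b,\ y\text{ integer}\}. \tag{6}$$

A *basis* is a set $B$ of rows for which $\bar A_B$ is square and nonsingular. Put $y^B=\bar A_B^{-1}b_B$.

**Definition 3.1** The *profile* of (6) at $B$ is the vector $\theta\in\mathbb R^d$ given by

$$\theta_B=g\bar A_B^{-1},\qquad \theta_j=\bar A_jy^B-b_j\quad(j\notin B).$$

The profile lists the dual multipliers of the rows in $B$ and the slacks of the other rows. If (6) is feasible, its continuous relaxation has an optimal basis, that is, one with $\theta\ge0$.

**Lemma 3.1** *Given $\bar A$, a basis $B$ and a rational vector $\bar\theta\ge0$, one can compute in polynomial time a primitive integer vector $\pi$ with the following property. Let $\kappa\ge1$, and let $b,g$ be any data for which (6) is feasible and its profile at $B$ satisfies $\bar\theta\le\theta\le\kappa\bar\theta$. Then (6) has an optimal solution $y$ with*

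$$|\pi y-\pi y^B|\le2\omega\kappa .$$

Proof. If $\bar\theta_B=0$, then $g=0$ and every feasible solution is optimal. In that case we may replace both $\bar\theta_B$ and $\theta_B$ by the all-ones vector, changing $g$ accordingly. So assume $\bar g=\bar\theta_B\bar A_B\ne0$. Define the polytopes

$$D=\{y:\bar A_By\ge0,\ \bar A_jy\ge-\bar\theta_j\ (j\notin B)\},\qquad D(t)=\{y\in D:\bar gy\le t\}\quad(t>0).$$

They contain $0$, and $D(2t)\subset2D(t)$.

Start with a value $t$ for which $\bar g/t$ is integral. Since $\bar gy\ge0$ on $D$, the width of $D(t)$ is then at most $1$. Double $t$ until $D(t)=D$ or the width of $D(t)$ exceeds $\omega$. This takes polynomially many steps, and the final width is at most $2\omega$. Let $\pi$ attain it. Then $|\pi y|\le2\omega$ on $D(t)$.

The feasible region of the relaxation of (6) contains $y^B+D$ and is contained in $y^B+\kappa D$. Let $y$ be optimal for (6). It suffices to prove that $y-y^B\in\kappa D(t)$.

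This is clear if $D(t)=D$. Otherwise the flatness theorem gives an integer point $\hat y\in y^B+D(t)$, which is feasible for (6). Using $\bar\theta_B\le\theta_B\le\kappa\bar\theta_B$, we obtain

$$\bar g(y-y^B)\le g(y-y^B)\le g(\hat y-y^B)\le\kappa\,\bar g(\hat y-y^B)\le\kappa t .$$

Together with $y-y^B\in\kappa D$, this proves the claim. $\square$

The direction $\pi$ does not depend on $b$, $g$ or $\kappa$. A polynomially large $\kappa$ leaves polynomially many possible values of $\pi y$, which we can afford to enumerate. The number of different directions in use at the same time, however, has to be bounded by a constant.

## 4 A bounded number of scales

By an *interval of ratio $\kappa$* we mean an interval $[\rho,\kappa\rho]$ with $\rho>0$. A linear form can take values of many different orders of magnitude on the integer points of a convex set. We show that all but a few of these orders of magnitude are rare.

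**Lemma 4.1** *Let $\Gamma=-\Gamma$ be a compact convex set in $\mathbb R^e$, let $\ell$ be a linear form, and let $\kappa\ge1$. There are at most $e$ intervals of ratio $\kappa$ such that all but at most $c_e\,\#\Gamma/\kappa$ integer points $z\in\Gamma$ have either $\ell(z)=0$ or $|\ell(z)|$ in one of these intervals. Here $c_e=e(e+2)(2e+9)^e$.*

Proof. We use the standard estimate (cf. [23, Chapter 3])

$$\#(t\Gamma)\le(4t+1)^e\,\#\Gamma\qquad(t\ge1). \tag{7}$$

To see it, take a maximal packing of translates of $\Gamma/4$ centred in $t\Gamma$. Comparing volumes in the span of $\Gamma$ shows that it has at most $(4t+1)^e$ members. The translates of $\Gamma/2$ with the same centres cover $t\Gamma$. Each contains at most $\#\Gamma$ integer points, because their differences lie in $\Gamma$.

For $\rho>0$ let $V(\rho)$ be the linear span of the integer points $z\in\Gamma$ with $|\ell(z)|\le\rho$. For $j=1,\dots,e$, let $Z_j$ consist of the integer points $z\in\Gamma$ with $\ell(z)\ne0$ and $\dim V(|\ell(z)|)=j$. If $Z_j$ is non-empty, choose $z^*\in Z_j$ with $\ell(z^*)=\max_{Z_j}|\ell|$. Put $\rho=\ell(z^*)/\kappa$, and take $[\rho,\kappa\rho]$ as the $j$th interval. We have to bound the cardinality of

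$$Z=\{z\in Z_j:|\ell(z)|<\rho\}.$$

Suppose $Z\ne\emptyset$. The spaces $V(\cdot)$ are nested, so those of dimension $j$ coincide. Hence $z^*$ is a real linear combination of $j$ integer points of $\Gamma$ on which $|\ell|<\rho$. For $0\le t\le1$, round the coefficients of $tz^*$ in this representation to the nearest integers. This gives an integer point $z(t)$ with

$$z(t)\in(1+e/2)\Gamma,\qquad|\ell(z(t))-t\kappa\rho|\le e\rho/2 .$$

Let $t$ run through the multiples of $(e+2)/\kappa$ in $[0,1]$. There are at least $\kappa/(e+2)$ of them. On $Z+z(t)$ the form $\ell$ differs from $t\kappa\rho$ by less than $(e+2)\rho/2$, so these translates of $Z$ are disjoint. They all lie in $(2+e/2)\Gamma$. By (7),

$$|Z|\le(e+2)(2e+9)^e\,\#\Gamma/\kappa .$$

Summing over $j$ completes the proof. $\square$

We shall apply Lemma 4.1 to differences between scenarios, which do not depend on the first-stage decision. The following observation converts information on differences into information that is valid for every decision.

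**Lemma 4.2** *Let $\Psi\subset\mathbb R$ be finite, and suppose the nonzero distances between its elements are covered by $h-1$ intervals of ratio $\kappa$. Then, for every $\varphi\in\mathbb R$, the nonzero numbers $|\varphi-\psi|$, $\psi\in\Psi$, are covered by $h$ intervals of ratio $4\kappa$.*

Proof. Let $\psi^*$ be an element of $\Psi$ nearest to $\varphi$. For $\psi\in\Psi$ put $a=\max\{|\varphi-\psi^*|,|\psi-\psi^*|\}$. The triangle inequality and the choice of $\psi^*$ give $a/2\le|\varphi-\psi|\le2a$. So it suffices to extend each given interval by a factor $2$ at both ends, and to add one interval around $|\varphi-\psi^*|$ if this number is nonzero. $\square$

## 5 Algorithm

**Definition 5.1** A *piece* is a rational polytope $X$ in variables $u=(s,w)$, together with, for each scenario $i$, either an affine map $y^i(u)$ or the label "infeasible". At every integer point $u\in X$ we require that $s\in S$, and that $y^i(u)$ is an optimal solution of the problem defining $v^i(s)$, or that $v^i(s)=+\infty$, respectively. A list of pieces is *complete* if every integer $s\in S$ extends to an integer point of some piece.

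Our aim is a complete list of polynomial length in which the dimension of $w$ is bounded by a constant.

### 5.1 Construction of the pieces

The construction has an integer parameter $\kappa\ge1$, and it may give up if $\kappa$ is too small. Put $h=2(k+m)+1$ and $M_0=1$, and define

$$\kappa_{l+1}=16\kappa M_l,\qquad R_{l+1}=2\omega\kappa_{l+1}+1,\qquad M_{l+1}=(4R_{l+1}+1)M_l\qquad(0\le l<m).$$

All these numbers are bounded by a polynomial in $\kappa$.

We build a tree of depth $m$, eliminating one second-stage variable per level. A node at depth $l$ consists of a polytope $X$ in variables $u=(s,w)$ and a collection of *groups*. A group has the following data:

- a unimodular $m\times m$ matrix $(a_1,\dots,a_l,U)$, where $U$ has $m-l$ columns;
- rational row vectors $\lambda_1,\dots,\lambda_l$ of length $d$;
- $l$ of the coordinates of $w$, denoted within this group by $w_1,\dots,w_l$;
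- a set of *items* $(i,f)$, where $i$ is a scenario and $f\in\mathbb Z^l$.

The item $(i,f)$ represents the restriction of scenario $i$ to the vectors

$$y=\sum_{j=1}^l(w_j+f_j)a_j+Uy',\qquad y'\in\mathbb Z^{m-l}. \tag{8}$$

By (5), this restriction is the integer program

$$\min\{q^iUy'\ :\ AUy'\ge\bar b(u)-\beta,\ y'\in\mathbb Z^{m-l}\}, \tag{9}$$

where

$$\bar b(u)=b(s)-\sum_{j=1}^lw_jAa_j,\qquad\beta=\beta^i+\sum_{j=1}^lf_jAa_j .$$

The function $\bar b$ is common to the group. The offset $\beta$ depends on the item but not on $u$.

The root has $X=S$ and a single group, with $U=I$ and one item for each scenario. A node at depth $l<m$ is expanded as follows.

**Step 1. Fix the orders of magnitude.** For each group, each basis $B$ of $AU$ and each item, let $\theta(u)$ be the profile of (9) at $B$. It is affine in $u$. Call the item *active* for $B$ at $u$ if $\theta(u)\ge0$. Lemma 5.1 below provides a polynomial bound $\Lambda$ such that, at integer points of $X$, all nonzero entries of profiles of active items lie in $[2^{-\Lambda},2^{\Lambda}]$.

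Split $X$ by all the functions $\theta_j(u)$ and $\theta_j(u)-2^t$, for integers $|t|\le\Lambda$. On the integer points of one part, the set of active items is constant. For an active item, so is the value $\hat\theta_j$ obtained by rounding $\theta_j(u)$ down to a power of two, with $0$ left unchanged. Steps 2 and 3 turn each part into one child node.

**Step 2. Collect comparable profiles.** For each group, basis $B$ and row $j$, consider the items that are active for $B$. Assign $\bar\theta_j=0$ to those with $\hat\theta_j=0$. Among the others, take the smallest value $\rho$ of $\hat\theta_j$, and assign $\bar\theta_j=\rho$ to all items with $\hat\theta_j\le\kappa_{l+1}\rho/2$. Repeat with the remaining items. If more than $h$ rounds are needed, give up the whole construction.

Otherwise every active item has a vector $\bar\theta$ such that, at all integer points of the part,

$$\bar\theta\le\theta(u)\le\kappa_{l+1}\bar\theta . \tag{10}$$

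**Step 3. Branch.** Create one group of the child for each triple (group, $B$, $\bar\theta$) that occurs. Compute $\pi$ from $(AU,B,\bar\theta)$ by Lemma 3.1. Compute a unimodular matrix $(a',U')$ with $\pi a'=1$ and $\pi U'=0$. The new group inherits $a_j,\lambda_j,w_j$ for $j\le l$. It has $a_{l+1}=Ua'$, and $U$ is replaced by $UU'$. The vector $\lambda_{l+1}$ is defined by

$$\lambda_{l+1}b=\pi\,(AU)_B^{-1}\,b_B\qquad(b\in\mathbb R^d),$$

with the old $U$. Add one new coordinate $w_{l+1}$ to $u$, subject to

$$w_{l+1}\le\lambda_{l+1}\bar b(u)<w_{l+1}+1. \tag{11}$$

The strict inequality is made weak as in Section 2.2. Each old item $(i,f)$ that is active for $B$ and has been assigned $\bar\theta$ gives the new items $(i,f,f_{l+1})$, for all integers $f_{l+1}$ with

$$|f_{l+1}+\lambda_{l+1}\beta|\le R_{l+1}. \tag{12}$$

**Leaves.** At depth $m$, formula (8) assigns to each item a vector $y$ that is affine in $u$. Split $X$ by the constraints (5) for all these vectors, and by the cost differences of all pairs of items of the same scenario. On each part, choose for each scenario a cheapest feasible item. If it has none, label the scenario infeasible. Output the resulting pieces.

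### 5.2 Correctness and size

The *type* of a group is the sequence of pairs $(B,\bar\theta)$ that created it. The subroutines in Step 3 are deterministic. Hence $W$ and the type determine $a_1,\dots,a_l$, $U$ and $\lambda_1,\dots,\lambda_l$.

**Lemma 5.1** *Assume (i) and (ii). The construction takes time $(L\kappa)^{O(1)}$, and the dimension of $u$ is bounded by a constant. All types belong to a set of cardinality $L^{O(1)}$ that depends only on $W$ and $L$. If the construction does not give up, it outputs a complete list of pieces.*

Proof. We show by induction on the depth that the matrices and vectors $a_j,U,\lambda_j$ have encoding length $L^{O(1)}$. Suppose this holds at depth $l$. For integer $u$, the entries of a profile are multiples of $1/\det(AU)_B$. The multipliers $q^iU(AU)_B^{-1}$ have polynomial length. For an active item, the slacks are those of the system (5) at a point satisfying $0\le y\le Y\mathbf 1$, so they are at most $2^{L^{O(1)}}$. This gives the bound $\Lambda=L^{O(1)}$ used in Step 1.

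The vectors $\bar\theta$ therefore have polynomial length, and so do the data computed from them in Step 3. This completes the induction, since the depth is bounded. It also shows that each type has at most $2^d(2\Lambda+2)^d$ possible extensions, which proves the claim about types.

In a given child, each old group produces at most $2^d(h+1)^d$ new groups. The number of groups in a node, and with it the dimension of $u$, is thus bounded by a constant. An item produces at most $2^d(2R_{l+1}+1)$ new items in a child. All splittings are therefore by $(L\kappa)^{O(1)}$ functions in bounded dimension. The time bound follows.

Every integer point of a node lies in one of its parts, and by (11) it extends to an integer point of the corresponding child. It remains to verify the following invariant: if $u$ is an integer point of a node and scenario $i$ is feasible at $s$, then some item of scenario $i$ represents, by (8), an optimal solution satisfying (5).

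The invariant holds at the root. Suppose it holds at $u$ for the item $(i,f)$. Then (9) is feasible, so the item is active for some $B$. By (10) and Lemma 3.1, problem (9) has an optimal solution $y'$ with

$$|\pi y'-\lambda_{l+1}(\bar b(u)-\beta)|\le2\omega\kappa_{l+1}.$$

By (11), the integer $f_{l+1}=\pi y'-w_{l+1}$ satisfies (12). Moreover $y'=(w_{l+1}+f_{l+1})a'+U'y''$ for an integer vector $y''$. So the new item $(i,f,f_{l+1})$ represents an optimal solution.

At a leaf, the invariant shows that the chosen items and labels are correct. $\square$

### 5.3 The probability of giving up

**Lemma 5.2** *Assume (i)–(iii), and let $\kappa$ exceed a suitable constant. The construction gives up with probability at most $L^{O(1)}K/\kappa$.*

Proof. Fix a type of depth $l<m$, a basis $B$ and a row $j$. By Lemma 5.1 there are $L^{O(1)}$ such choices, and they can be listed independently of the sample. In every group of this type, Definition 3.1 and (9) give

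$$\theta_j(u)=\varphi(u)-\ell(z^i,f)\qquad\text{for the item }(i,f). \tag{13}$$

Here $\varphi$ is an affine function common to the group. The linear form $\ell$ on $\mathbb R^{k+l}$ is determined by $W$, the type, $B$, $j$ and the affine map in (iii). In particular, $\ell$ is not random.

Let $H$ be the linear part of the map $z^i\mapsto\beta^i$. Define

$$\Gamma'=\Big\{(z,f)\in2\Gamma\times\mathbb R^l\ :\ \Big|f_t+\lambda_t\Big(Hz+\sum_{t'<t}f_{t'}Aa_{t'}\Big)\Big|\le2R_t,\ \ t=1,\dots,l\Big\}.$$

This set is compact, convex and symmetric, and it is not random either. By (12), any two items $(i,f)$ and $(i',f')$ of a group of the given type satisfy

$$(z^i-z^{i'},\,f-f')\in\Gamma' .$$

Given $z$ and $f_1,\dots,f_{t-1}$, the definition of $\Gamma'$ allows at most $4R_t+1$ integer values of $f_t$. So each $z$ occurs in at most $M_l$ integer points of $\Gamma'$, and (7) gives $\#\Gamma'\le9^kM_l\,\#\Gamma$.

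*Items of different scenarios.* Apply Lemma 4.1 to $\Gamma'$ and $\ell$ with ratio $\kappa M_l$. It gives at most $k+m$ intervals and at most $c_{k+m}9^k\,\#\Gamma/\kappa$ exceptional points. For $i\ne i'$ and any $z$, assumption (iii) implies

$$\Pr(z^i-z^{i'}=z)\le K/\#\Gamma .$$

Thus, except with probability at most $r^2c_{k+m}9^kK/\kappa$, no difference $z^i-z^{i'}$ with $i\ne i'$ is the $z$-part of an exceptional point.

*Items of the same scenario.* Their differences lie in $\Gamma'\cap\{z=0\}$, which has at most $M_l$ integer points. Apply Lemma 4.1 to this set, again with ratio $\kappa M_l$. It gives at most $k+m$ further intervals. If $\kappa>c_{k+m}$, there are no exceptional points.

Outside the excluded event, the following therefore holds in every group of the given type, at every node. The nonzero distances between the numbers $\ell(z^i,f)$ are covered by $h-1$ intervals of ratio $\kappa M_l=\kappa_{l+1}/16$. By (13) and Lemma 4.2, at any $u$ the positive values of $\theta_j(u)$ are covered by $h$ intervals of ratio $\kappa_{l+1}/4$. The positive values $\hat\theta_j$ are then covered by $h$ intervals of ratio $\kappa_{l+1}/2$.

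A round of Step 2 that starts in one of these intervals assigns all remaining values in that interval. Hence $h$ rounds suffice. A union bound over the type, $B$ and $j$ completes the proof. $\square$

### 5.4 Main results

We run the construction with $\kappa=2,4,8,\dots$ until it does not give up.

**Theorem 5.1** *For every instance satisfying (i) and (ii), this procedure terminates with a complete list of pieces of bounded dimension. If (iii) holds as well, then for every $\eta\in(0,1)$ it takes time $(LK/\eta)^{O(1)}$ with probability at least $1-\eta$.*

Proof. By Lemma 5.2, the first run with $\kappa\ge L^{O(1)}K/\eta$ succeeds with probability at least $1-\eta$. Lemma 5.1 bounds the time of this run and of all earlier ones.

Any fixed instance satisfies (iii) with the constant vectors $z^i=(\xi^i,q^i,0)$, a large box $\Gamma$ and $K=\#\Gamma$. For large $\kappa$ its probability of giving up is less than one, and hence zero. This proves termination. $\square$

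**Theorem 5.2** *There is a deterministic algorithm that solves (4) exactly, or reports that it is infeasible, for every instance satisfying (i) and (ii). Under (iii) it takes time $(LK/\eta)^{O(1)}$ with probability at least $1-\eta$, for every $\eta\in(0,1)$.*

Proof. Compute a complete list of pieces. For each piece without the label "infeasible", solve

$$\min\Big\{cx+\sum_{i=1}^rp^iq^iy^i(u)\ :\ x\in C,\ Tx\le s,\ u=(s,w)\in X,\ u\text{ integer}\Big\}. \tag{14}$$

This problem has a bounded number of integer variables, so Lenstra's algorithm applies. Its solution, if it has one, is the candidate of the piece.

Each $v^i$ is nondecreasing. Hence the objective of (14) at $(x,u)$ is at least the objective of (4) at $x$. Conversely, if $x$ has finite value in (4), then $s=\lceil Tx\rceil$ extends to an integer point of some piece, and the two objectives agree there. So the best candidate is optimal, and there is no candidate precisely when (4) is infeasible. $\square$

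**Corollary 5.1** *Assume (i) and (ii). Let the pairs $(\xi^i,q^i)$ be independent copies of $\lfloor\zeta\rfloor$, where $\zeta$ is log-concave. Let $L$ bound $r$ and the length of the nonrandom data, and suppose the means and variances of the components of $\zeta$ are at most $2^L$ in absolute value. Then the algorithms of Theorems 5.1 and 5.2 take time $(L/\eta)^{O(1)}$ with probability at least $1-\eta$.*

Proof. Apply Lemma 2.1 with $k=p+m$ and $\rho^2=8kr/\eta$. With probability at least $1-\eta/2$, all centred samples lie in $\Gamma$. Conditionally on this event they remain independent and satisfy (iii) with $K=O(\rho^k)$, and the instance has length $(L/\eta)^{O(1)}$. Now apply the theorems with $\eta/2$. $\square$

Fixed costs $q$ correspond to constant components of $\zeta$. Right-hand sides rounded to multiples of $1/N$ are covered by multiplying $W$, $T$ and $\xi$ by $N$, so the running time is polynomial in the number of digits retained.

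## 6 Implicitly given distributions

### 6.1 Continuous right-hand sides

We return to (1)–(3), with nonrandom $q$, and write $F(x)=cx+Q(x)$. Assume (i), $C\ne\emptyset$, the conditions of (ii) on the nonrandom data, and complete recourse. Then $v$ is finite, nondecreasing and subadditive, so

$$|v(s)-v(s')|\le v(\mathbf 1)\,\big\lceil\|s-s'\|_\infty\big\rceil . \tag{15}$$

Let $\xi$ be log-concave. Let $L$ bound the length of the nonrandom data, and suppose that the means and variances of the components of $\xi$ are at most $2^L$ in absolute value. The algorithm is given $L$ and may draw independent copies of $\lfloor N\xi\rfloor$ for a positive integer $N$ of its choice. We measure errors in units of $\sigma$, where

$$\sigma^2=\sup_{s\in\mathbb R^p}\operatorname{Var}v(s-\xi).$$

This number is finite by (15), and the algorithm need not know it. Throughout this section $\varepsilon,\eta\in(0,1)$.

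**Lemma 6.1** *Under these assumptions, a randomized algorithm that runs in time polynomial in $L$, $\log N$, $1/\varepsilon$ and $1/\eta$ returns, with probability at least $1-\eta$, a point $\hat x\in C$ and a number $V$ such that*

$$F(\hat x)-\frac{\varepsilon\sigma}4\ \le\ V\ \le\ cx+E\,v\big(\lceil NTx\rceil/N-\xi\big)+\frac{\varepsilon\sigma}4\qquad\text{for all }x\in C.$$

Proof. Replace $W$ and $T$ by $NW$ and $NT$, and use copies of $\lfloor N\xi\rfloor$ as scenarios. For integer $s$, the constraint $NWy\ge s-\lfloor N\xi\rfloor$ is equivalent to $Wy\ge s/N-\xi$. Thus $v^i(s)$ has mean $\tilde Q(s)=E\,v(s/N-\xi)$ and variance at most $\sigma^2$.

We use the standard median-of-means estimate. Draw an odd number, at least $4\ln(2\,\#S/\eta)$, of batches of $\lceil128/\varepsilon^2\rceil$ scenarios each. Let $\hat Q(s)$ be the median of the batch averages of $v^i(s)$. By Chebyshev's inequality, each batch average is within $\varepsilon\sigma/4$ of $\tilde Q(s)$ with probability at least $7/8$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta/2$ we have $|\hat Q(s)-\tilde Q(s)|\le\varepsilon\sigma/4$ for all integer $s\in S$.

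Compute a complete list of pieces, stopping at the time bound given by Corollary 5.1 for $\eta/2$. On a piece the batch averages are affine. After splitting by their pairwise differences, so is their median. As in (14), we can therefore minimize $cx+\hat Q(s)$ over $x\in C$ and integer $s\in S$ with $NTx\le s$. Let $(\hat x,\hat s)$ be a minimizer and $V$ its value.

The first inequality follows from $Q(\hat x)\le\tilde Q(\hat s)$. The second follows by taking $s=\lceil NTx\rceil$. $\square$

**Theorem 6.1** *In addition to the assumptions above, let each component of $\xi$ either be an integer constant or have variance at least $2^{-L}$. A randomized algorithm that runs in time polynomial in $L$, $1/\varepsilon$ and $1/\eta$ returns, with probability at least $1-\eta$, a point $\hat x\in C$ with*

$$F(\hat x)\le\inf_{x\in C}F(x)+\varepsilon(\sigma+2^{-L}).$$

Proof. Fix $x\in C$, and put $t=Tx$ and $t'=\lceil Nt\rceil/N$. We have $v(t'-\xi)=v(t-\xi)$ unless $\lceil t'_j-\xi_j\rceil\ne\lceil t_j-\xi_j\rceil$ for some $j$. This cannot happen for an integer constant component. For any other component it requires $\xi_j\in[t_j,t_j+1/N)+\mathbb Z$.

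The density $f$ of such a component is unimodal and is bounded by the reciprocal of its standard deviation [18]. Hence

$$\sum_{a\in\mathbb Z}f(\tau+a)\le1+2\sup f\le3\cdot2^L\qquad\text{for all }\tau .$$

By (15), it follows that $E\,v(t'-\xi)-Q(x)\le3p\,2^Lv(\mathbf 1)/N$. The number $v(\mathbf 1)$ has polynomial length. Choose $N$ so that this bound is at most $\varepsilon2^{-L}$, and apply Lemma 6.1. $\square$

### 6.2 A random technology matrix

Now let $T$ be random as well, and let the expectation in (2) include $T$. We keep the other assumptions made before Lemma 6.1. Suppose that $n=n_0$, and that $\xi$ and the columns $T_1,\dots,T_n$ are independent log-concave vectors satisfying the same upper bounds on the moments. The matrix $\bar T=E\,T$ is rational and is part of the input. The algorithm may draw independent copies of the round-down of any rational linear combination of these vectors and a constant vector. Put

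$$\sigma^2=\sup\{\operatorname{Var}v(s+Tx-\xi)\ :\ x\in C,\ s\in\mathbb R^p\}.$$

**Theorem 6.2** *Under these assumptions, a randomized algorithm that runs in time polynomial in $L$, $1/\varepsilon$ and $1/\eta$ returns, with probability at least $1-\eta$, a point $\hat x\in C$ with $F(\hat x)\le\min_CF+\varepsilon\sigma$.*

Proof. We need two estimates. First, let $G$ be a centred log-concave vector in $\mathbb R^p$, with density $f$ on the linear span of its support. Fradelizi's inequality [11] states that $\sup f\le e^pf(0)$. For $1\le a\le1+\delta$, the density of $aG$ at $t$ is therefore at least

$$a^{-p}f(t)^{1/a}f(0)^{1-1/a}\ge e^{-2p\delta}f(t).$$

So the laws of $G$ and $aG$ have total variation distance at most $2p\delta$.

Second, suppose two real random variables have variances at most $\sigma^2$, and their laws have total variation distance at most $\tau\le1/2$. Couple them so that their difference $D$ vanishes with probability at least $1-\tau$. Then

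$$(ED)^2\le\tau\,ED^2\le\tau\big(4\sigma^2+(ED)^2\big),$$

so their means differ by at most $\sigma\sqrt{8\tau}$.

Take $\delta=\varepsilon^2/(256np)$. Divide the integer range of each coordinate of $x$ into $\{0\}$ and intervals on which the sign is constant and the absolute value varies by a factor of at most $1+\delta$. This divides $C$ into polynomially many boxes. In each box that meets $C$, find a point $x^0\in C$ and put

$$\zeta=\xi-(T-\bar T)x^0 .$$

The vector $\zeta$ is log-concave, and $\operatorname{Var}v(s-\zeta)\le\sigma^2$ for all $s$.

For $x\in C$ in the same box, the first estimate and independence show that the laws of $Tx-\xi$ and $\bar Tx-\zeta$ have total variation distance at most $2np\delta=\varepsilon^2/128$. By the second estimate,

$$|Q(x)-E\,v(\bar Tx-\zeta)|\le\varepsilon\sigma/4 .$$

Apply Lemma 6.1 in each box, to $\bar T$ and $\zeta$, with $\eta$ divided by the number of boxes. Take for $N$ a common denominator of the entries of $\bar T$, so that $N\bar Tx$ is integral. With probability at least $1-\eta$, every box yields a pair with

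$$F(\hat x)-\varepsilon\sigma/2\le V\le F(x)+\varepsilon\sigma/2$$

for all its points $x\in C$. Return the point with the smallest $V$. $\square$

### 6.3 The probability of a feasible recourse

The last application does not need complete recourse. Assume (i), with $C\ne\emptyset$, $W$ integral, and $T$ rational and nonrandom. Let $Z$ be the set of integer points of a box in $\mathbb R^k$, with $k$ fixed, and let $\xi(z)$ be an affine map with integer coefficients. Define

$$P(x)=\frac{|\{z\in Z\ :\ Wy\ge Tx-\xi(z)\text{ for some }y\in\mathbb Z^m_+\}|}{|Z|}.$$

**Theorem 6.3** *A randomized algorithm that runs in time polynomial in the input length, $1/\varepsilon$ and $1/\eta$ returns, with probability at least $1-\eta$, a point $\hat x\in C$ with $P(\hat x)\ge\max_CP-\varepsilon$, and an estimate of $\max_CP$ with error at most $\varepsilon$.*

Proof. Take $q=0$ and draw $\lceil2\varepsilon^{-2}\ln(4\,\#S/\eta)\rceil$ independent uniform points of $Z$. By Hoeffding's inequality, with probability at least $1-\eta/2$, the empirical and true fractions of feasible scenarios differ by at most $\varepsilon/2$ at every integer $s\in S$.

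By Example 2.1 and Theorem 5.1, we obtain a complete list of pieces in polynomial time with probability at least $1-\eta/2$. Among the pieces for which the constraints of (14) are feasible, choose one with the fewest labels "infeasible". Return a corresponding $x$ and the empirical fraction. Since feasibility is monotone in $s$, these have the stated properties. $\square$

Deciding whether $\max_CP=1$ is $\mathcal{NP}$-hard for suitable fixed dimensions [19]. The polygon of parameters used there can be replaced by a box, by adding a bounded number of binary recourse variables that switch off the constraints outside the polygon. Taking $\varepsilon<1/(2|Z|)$ shows that the dependence on $1/\varepsilon$ in Theorem 6.3 cannot be improved to a polynomial in $\log(1/\varepsilon)$, unless $\mathcal{NP}\subset\mathcal{BPP}$.

## 7 The role of the assumptions

Lenstra's theorem allows any number of constraints. Theorem 5.2 cannot be extended in this way.

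**Proposition 7.1** *If the running time bound of Theorem 5.2 held with $p$ part of the input, even for $n=n_0=1$, $m=3$ and one uniformly distributed scenario parameter, then $\mathcal{NP}\subset\mathcal{BPP}$.*

Proof. Given rationals $\alpha_1,\dots,\alpha_J\in[0,1]$ and $0\le\delta<1/2$, and an integer $N$, it is $\mathcal{NP}$-complete to decide whether some integer $x\in[1,N]$ brings every $\alpha_jx$ within $\delta$ of an integer [16]. Put $G=N+1$. For $z\in\{1,\dots,J\}$, let the second stage minimize $y_2+y_3$ over $y\in\mathbb Z_+^3$, subject to $y_1=z$ and

$$y_2\ge\alpha_jx-\delta+G(2jy_1-j^2),\qquad y_3\ge-\alpha_jx-\delta+G(2jy_1-j^2)\qquad(j=1,\dots,J).$$

Since $2jz-j^2=z^2-(j-z)^2$, the rows with $j=z$ imply all the others, and they also imply nonnegativity. The optimal value is

$$2Gz^2+\lceil\alpha_zx-\delta\rceil-\lfloor\alpha_zx+\delta\rfloor .$$

This equals $2Gz^2$ if $\alpha_zx$ is within $\delta$ of an integer, and $2Gz^2+1$ otherwise. A uniform sample of size $10J^2$ contains every value of $z$ with probability greater than $0.99$. In that case the optimal value of the sampled problem, with $c=0$, answers the question. $\square$

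**Remark 7.1** Theorem 6.2 avoids solving a problem with sampled technology matrices exactly. There is a cryptographic obstacle to doing so. For integers $0\le a_i,b_i,x<M$,

$$\min\{My\ :\ My\ge a_ix-b_i,\ y\in\mathbb Z_+\}=a_ix-b_i+\big((b_i-a_ix)\bmod M\big).$$

With a suitable $c$, the sampled problem thus minimizes the average of the residues $(b_i-a_ix)\bmod M$. For $M\ge4$ and at least $64\ln M$ independent uniform pairs $(a_i,b_i)$, Hoeffding's inequality shows that the minimum exceeds $M/4$ with probability at least $1-1/M$.

An exact algorithm that is usually fast on uniform pairs would therefore distinguish them from pairs for which a hidden $x$ makes all residues at most $M/4$. This is a decision form of the hidden number problem [3], closely related to learning with errors in dimension one [4]. It is believed to be intractable when $M$ is encoded in binary.

## 8 Concluding remarks

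For a pure integer second stage of fixed dimensions and sampled scenarios, the candidate set of [22] can, with high probability, be replaced by one of polynomial size. The pieces that produce the candidates describe optimal recourse decisions for all scenarios at once. They do not depend on $c$ or on the weights $p^i$, so they can be reused when these change. As Section 6 illustrates, they also serve for objectives other than an average.

The degree of the polynomial grows quickly with $m$ and $p$, and we make no claim of practical efficiency. It would be interesting to know whether the degree can be made independent of the dimensions. Our bound holds with high probability, and we have not proved a polynomial bound on the expected running time. Models with more than two stages are not covered either.
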